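\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[A Short Proof of the CLT for Pair Statistics]{A Short Proof of the Central Limit Theorem for $C\beta E$ Pair Statistics with $1\ll L_N\ll N^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Aguirre and Soshnikov that the pair statistic $\sum_{j\neq n}f(L_N(\theta_j-\theta_n))$ of the Circular Beta Ensemble is asymptotically Gaussian. It applies to every fixed $\beta>0$ and every real even $f\in C_c^\infty(\R)$, provided $L_N\to\infty$ and $L_N=o(N^{2/3})$. One integration by parts formula yields both the moment bound that we need and a differential equation for the characteristic function. Bipartite statistics of two independent ensembles are treated under the same assumptions.
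\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Fix $\beta>0$ and let $\T=\R/2\pi\Z$. The Circular Beta Ensemble ($C\beta E$) of size $N\geq2$ is the law of the angles $(\theta_1,\dots,\theta_N)\in\T^N$ with density
\begin{equation}\label{cbe}
p(\theta_1,\dots,\theta_N)=\frac1{Z_{\beta,N}}\prod_{j<n}|e^{i\theta_j}-e^{i\theta_n}|^\beta .
\end{equation}
For $\beta=1,2,4$ it describes the spectra of Dyson's random unitary matrices \cite{dyson}. For general $\beta$, smooth \textit{linear statistics} have Gaussian fluctuations, as shown by Johansson \cite{joh88} on the global scale and by Lambert \cite{lambert} on mesoscopic scales. This note concerns the \textit{pair statistic}
\begin{equation}\label{pairs}
S_N(f)=\sum_{j\neq n}f_{L_N}(\theta_j-\theta_n),
\end{equation}
where $f_{L}$ is the $2\pi$-periodic function that agrees with $f(L\,\cdot)$ on $[-\pi,\pi)$.

Sums of this type appear in Montgomery's work \cite{mont} on the zeros of the Riemann zeta function. Their fluctuations in the $C\beta E$ were studied by Aguirre, Soshnikov and Sumpter \cite{ass}. When $L_N=1$ and $f$ is smooth on the circle, the limit is a weighted sum of independent centered exponential variables. For $f\in C_c^\infty(\R)$ they obtained a Gaussian limit in two situations: when $\beta=2$ and either $1\ll L_N\ll N$ or $L_N=N$, and when $\beta$ is arbitrary and $L_N\to\infty$ more slowly than every power of $N$. Aguirre and Soshnikov \cite[Theorem 1.1]{as} then reached $L_N=\mathcal O(N^{2/3-\epsilon})$ for all $\beta>0$. Our purpose is to give a simpler proof of their theorem. We state it with the slightly weaker growth condition that the proof allows.

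\begin{thm}\label{main}
Let $\beta>0$ and let $f\in C_c^\infty(\R)$ be real and even. Suppose that $L_N\to\infty$ and $L_N=o(N^{2/3})$. Then
\begin{equation}\label{clt}
\frac{S_N(f)-\E S_N(f)}{\sqrt{L_N}}\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma^2),
\qquad
\sigma^2=\frac4{\pi\beta^2}\int_\R|\hat f(t)|^2t^2\,dt .
\end{equation}
\end{thm}

The Fourier transform is normalized by $\hat f(t)=(2\pi)^{-1/2}\int_\R f(x)e^{-itx}dx$. The same argument recovers \cite[Theorem 1.2]{as}, which deals with the \textit{bipartite statistic}
\[
B_N(f)=\sum_{j,n=1}^Nf_{L_N}(\tau_n-\theta_j).
\]

\begin{thm}\label{bip}
Let $\beta$, $f$, $L_N$ and $\sigma^2$ be as in Theorem \ref{main}, and let $(\tau_n)$ and $(\theta_j)$ be independent samples from \eqref{cbe}. Then $\E B_N(f)=\frac{N^2}{2\pi L_N}\int_\R f(x)\,dx$ for large $N$, and
\[
\frac{B_N(f)-\E B_N(f)}{\sqrt{L_N}}\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma^2/2).
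\]
\end{thm}

\begin{remark}
Like \cite{as}, we start by writing $S_N(f)$ as a quadratic form in the power sums $\sum_je^{ik\theta_j}$. In \cite{as} this form is truncated, a growing number of power sums are coupled with independent Gaussians, and the Lindeberg--Feller theorem is applied. The coupling is a general $\beta$ version of a Wasserstein bound of Johansson and Lambert \cite{jl}. It rests on a multivariate normal approximation inequality and on the moment estimates that Jiang and Matsumoto \cite{jm} derived from Jack polynomials.

We use none of these steps or results. We check directly that the one random variable of interest nearly satisfies Stein's identity $\E[Xh(X)]=\sigma^2\E h'(X)$. The errors are controlled by a single fourth moment bound, which is proved here in a few lines. The tools are integration by parts, Parseval's identity, the Cauchy--Schwarz inequality and L\'evy's continuity theorem.
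\end{remark}

Throughout, we write
\[
\alpha=2/\beta,\qquad L=L_N,\qquad \delta=L^{3/2}/N,
\]
so that our hypothesis reads $L\to\infty$, $\delta\to0$. We take $N$ so large that $L\geq1$, $\delta\leq1$ and $f(L\,\cdot)$ is supported in $(-\pi,\pi)$. Constants $C$ depend only on $\beta$ and on the test function ($f$, or $g$ below). Section 2 states two basic propositions, whose complete proofs are in the Appendix. Theorem \ref{main} is proved in Section 3 and Theorem \ref{bip} in Section 4.

\section{Preliminary Material}

Put $z_j=e^{i\theta_j}$, $\partial_j=\partial/\partial\theta_j$, and
\[
T_k=\sum_{j=1}^Nz_j^k\quad(k\in\Z),\qquad Q_k=\sum_{m=1}^{k-1}T_mT_{k-m}\quad(k\geq1).
\]
Thus $T_0=N$ and $T_{-k}=\overline{T_k}$. The $k$-th Fourier coefficient of $f_L$ is $\hat f(k/L)/(\sqrt{2\pi}L)$, and therefore
\begin{equation}\label{fourier}
S_N(f)=\frac1{\sqrt{2\pi}L}\sum_{k\in\Z}\hat f(k/L)\,|T_k|^2-Nf(0).
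\end{equation}
Integration by parts against \eqref{cbe} gives the following standard \textit{loop equation}.

\begin{prop}\label{loopprop}
For every $k\geq1$ and every $C^1$ function $F:\T^N\to\C$,
\begin{equation}\label{loop}
\E\Big[\big(NT_k+Q_k+(\alpha-1)kT_k\big)F\Big]=\alpha\,\E\Big[i\sum_jz_j^k\,\partial_jF\Big].
\end{equation}
\end{prop}

The sequences $T_k$ and $Q_k$ are encoded by one function on the disc $|w|<1$:
\begin{equation}\label{u}
u(w)=\sum_j\frac{wz_j}{1-wz_j}=\sum_{k\geq1}T_kw^k,\qquad u(w)^2=\sum_{k\geq1}Q_kw^k .
\end{equation}
For this reason the next bound is the only moment estimate that we need.

\begin{prop}\label{fourth}
There is a constant $C$, depending only on $\beta$, such that for all $N$ and all $|w|<1$,
\[
\E|u(w)|^4\leq C(1-|w|)^{-4}.
\]
\end{prop}

\begin{remark}
The use of loop equations for central limit theorems goes back to Johansson \cite{joh98}; see \cite{wf,lambert} for the circle. Formula \eqref{loop} expresses the action of the generator of circular Dyson Brownian motion on $T_k$. That action underlies the applications of Stein's method \cite{stein} to vectors of power sums by D\"obler and Stolz \cite{ds}, Webb \cite{webb}, and Johansson and Lambert \cite{jl}. These papers and \cite{llw} are the closest predecessors of Lemma \ref{stein} below. The version of Stein's method with characteristic functions is due to Tikhomirov \cite{tikh}. Proposition \ref{fourth} is a circular fourth moment analogue of the optimal local law of Bourgade, Mody and Pain \cite{bmp}; see also \cite[Section 3.4]{bh}. We take from \cite{bmp} the idea of testing the loop equation against a polynomial in the Stieltjes transform and its conjugate.
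\end{remark}

\section{Mesoscopic Case}

\begin{proof}[Proof of Theorem \ref{main}]
For a real Schwartz function $g$, let $a_k=L^{-3/2}g(|k|/L)$ for $k\in\Z$, and define
\begin{equation}\label{XV}
X_g=\sum_{k\geq1}a_k\big(|T_k|^2-\alpha k\big),\qquad
V_g=\alpha\sum_{k\geq1}ka_k^2|T_k|^2,\qquad
\sigma_g^2=\alpha^2\sum_{k\geq1}k^2a_k^2 .
\end{equation}
By \eqref{fourier}, the random variable in \eqref{clt} is $X_g-\E X_g$ with $g=\sqrt{2/\pi}\,\hat f$. Since $|T_k|\leq N$, $|Q_k|\leq kN^2$ and $a_k$ decays rapidly, the series below with coefficients $a_k$ may be differentiated and integrated term by term.

Lemma \ref{weights} turns Proposition \ref{fourth} into weighted $\ell^2$ bounds on $T_k$ and $Q_k$. Lemma \ref{stein} gives Stein's identity for $X_g$, with the random variable $V_g$ in place of the variance. Since $V_g$ is a quadratic form of the same kind as $X_g$, that identity also shows that $V_g$ is close to $\sigma_g^2$; this is Lemma \ref{conc}.

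We use the weights $\omega_k=(1+|k|/L)^3$, which satisfy $\omega_{k-l}\leq\omega_k\omega_l$. From $|g(t)|\leq C(1+|t|)^{-9}$ we get
\begin{equation}\label{coef}
\omega_k^2|a_k|\leq CL^{-3/2},\qquad
\omega_k^2|ka_k|\leq CL^{-1/2},\qquad
\sum_{k\in\Z}\big(\omega_k^2ka_k\big)^2\leq C .
\end{equation}

\begin{lemma}\label{weights}
There is a random variable $M\geq0$ with $\E M^4\leq CL^4$ such that
\[
\sum_{k\geq1}\frac{|T_k|^2}{\omega_k^2}\leq M^2,\qquad
\sum_{k\geq1}\frac{|Q_k|^2}{\omega_k^2}=M^4 .
\]
In particular, $\E M^2\leq CL^2$ and $\E M^3\leq CL^3$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $w=e^{-s/(2L)+ix}$, where $s>0$ has density $s^5e^{-s}/5!$ and $x$ is independent of $s$ and uniform on $\T$. Then $\int|w|^{2k}d\mu=\omega_k^{-2}$ for $k\geq1$. By \eqref{u} and Parseval's identity on each circle, the two sums equal $\int|u|^2d\mu$ and $\int|u|^4d\mu$. So both relations hold with $M=\|u\|_{L^4(\mu)}$. Finally, $(1-|w|)^{-1}\leq1+2L/s\leq L(1+2/s)$, and Proposition \ref{fourth} gives
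\[
\E M^4\leq CL^4\int_0^\infty(1+2/s)^4s^5e^{-s}\,ds\leq CL^4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{stein}
Let $h:\R\to\C$ be $C^1$, with $\|h\|:=\sup|h|+\sup|h'|<\infty$. Then
\[
\big|\E[X_gh(X_g)]-\E[V_gh'(X_g)]\big|\leq C\|h\|\,\delta .
\]
\end{lemma}

\begin{proof}
We have $i\partial_jT_{-k}=kz_j^{-k}$ and $i\partial_jX_g=\sum_{l\neq0}la_lT_lz_j^{-l}$. Hence
\[
i\sum_jz_j^k\partial_jT_{-k}=kN,\qquad
i\sum_jz_j^k\partial_jX_g=Nka_kT_k+\sum_{l\neq0,k}la_lT_lT_{k-l}.
\]
Apply \eqref{loop} to $F=T_{-k}h(X_g)$, multiply by $a_k/N$, and sum over $k\geq1$. The result is the exact identity
\begin{equation}\label{exact}
\E[X_gh(X_g)]-\E[V_gh'(X_g)]=\frac1N\,\E\big[\alpha R_2h'(X_g)-R_1h(X_g)\big],
\end{equation}
where
\[
R_1=\sum_{k\geq1}a_kT_{-k}\big(Q_k+(\alpha-1)kT_k\big),\qquad
R_2=\sum_{l\neq0}la_lT_l\sum_{k\geq1,\;k\neq l}a_kT_{-k}T_{k-l}.
\]
We estimate these sums by Cauchy--Schwarz, using \eqref{coef} and Lemma \ref{weights}. First,
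\[
|R_1|\leq CL^{-3/2}M^3+CL^{-1/2}M^2 .
\]
Next, since $\omega_{k-l}\leq\omega_k\omega_l$, the inner sum in $R_2$ has modulus at most
\[
\omega_l\sum_{k\geq1,\;k\neq l}\omega_k^2|a_k|\,\frac{|T_k|}{\omega_k}\,\frac{|T_{k-l}|}{\omega_{k-l}}\leq CL^{-3/2}\omega_lM^2 .
\]
Consequently
\[
|R_2|\leq CL^{-3/2}M^2\sum_{l\neq0}\omega_l^2|la_l|\,\frac{|T_l|}{\omega_l}\leq CL^{-3/2}M^3 .
\]
Thus $\E|R_1|+\E|R_2|\leq CL^{3/2}$, and the lemma follows from \eqref{exact}.
\end{proof}

\begin{lemma}\label{conc}
We have $\E|V_g-\sigma_g^2|\leq CL^{-1/2}$.
\end{lemma}

\begin{proof}
The function $q(t)=tg(t)^2$ is real and Schwartz, and \eqref{XV} shows that
\[
V_g-\sigma_g^2=\alpha L^{-1/2}X_q .
\]
By \eqref{coef} for $q$ and Lemma \ref{weights}, $0\leq V_q\leq CL^{-2}M^2$, so $\E V_q\leq C$. Now use $|x|\leq1+x\tanh x$ and apply Lemma \ref{stein} to $q$ and $h=\tanh$:
\[
\E|X_q|\leq1+\E[X_q\tanh X_q]\leq1+\E V_q+C\delta\leq C .\qedhere
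\]
\end{proof}

To conclude, take $g=\sqrt{2/\pi}\,\hat f$ and let $\varphi(t)=\E e^{itX_g}$. Lemma \ref{stein} with $h(x)=e^{itx}$, together with Lemma \ref{conc}, gives
\begin{equation}\label{ode}
|\varphi'(t)+\sigma_g^2\,t\,\varphi(t)|\leq C(1+|t|)(\delta+L^{-1/2}),\qquad t\in\R .
\end{equation}
Integrating the derivative of $e^{\sigma_g^2t^2/2}\varphi(t)$ from $0$ to $t$, we obtain
\[
\big|\varphi(t)-e^{-\sigma_g^2t^2/2}\big|\leq C(|t|+t^2)(\delta+L^{-1/2})\longrightarrow0 .
\]
Moreover $\sigma_g^2$ is a Riemann sum of a Schwartz function:
\[
\sigma_g^2=\frac8{\pi\beta^2}\cdot\frac1L\sum_{k\geq1}\Big(\frac kL\Big)^2\hat f\Big(\frac kL\Big)^2\longrightarrow\frac8{\pi\beta^2}\int_0^\infty t^2\hat f(t)^2\,dt=\sigma^2 .
\]
By L\'evy's continuity theorem, $X_g$ converges in distribution to $\mathcal N(0,\sigma^2)$. Lemma \ref{stein} with $h=1$ gives $\E X_g\to0$, so $X_g-\E X_g$ has the same limit.
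\end{proof}

\section{Bipartite Statistics}

\begin{proof}[Proof of Theorem \ref{bip}]
Keep $g=\sqrt{2/\pi}\,\hat f$. Let $\cT_k$, $\mathcal V_g$, $\mathcal M$ be the quantities $T_k$, $V_g$, $M$ formed from $(\tau_n)$. Each difference $\tau_n-\theta_j$ is uniform on $\T$, which gives the formula for $\E B_N(f)$. Expanding $f_L$ in its Fourier series, we find
\[
Y:=\frac{B_N(f)-\E B_N(f)}{\sqrt L}=\frac12\sum_{l\neq0}a_l\cT_lT_{-l}=\Re\sum_{k\geq1}a_k\cT_{-k}T_k .
\]
In particular $i\sum_jz_j^k\partial_jY=\frac12\sum_{l\neq0}la_l\cT_lT_{k-l}$. Let $h$ be a real $C^1$ function with $\|h\|<\infty$. Conditionally on $(\tau_n)$, apply \eqref{loop} to $F=\cT_{-k}h(Y)$. Multiply by $a_k/N$, sum over $k\geq1$, average over $(\tau_n)$ and take real parts. This gives
\[
\E[Yh(Y)]-\frac12\E[\mathcal V_gh'(Y)]=\frac1N\Re\,\E\Big[\frac\alpha2\widetilde R_2h'(Y)-\widetilde R_1h(Y)\Big],
\]
where
\[
\widetilde R_1=\sum_{k\geq1}a_k\cT_{-k}\big(Q_k+(\alpha-1)kT_k\big),\qquad
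\widetilde R_2=\sum_{l\neq0}la_l\cT_l\sum_{k\geq1,\;k\neq l}a_k\cT_{-k}T_{k-l}.
\]
The bounds on $R_1,R_2$ in the proof of Lemma \ref{stein} hold for $\widetilde R_1,\widetilde R_2$ with $M+\mathcal M$ in place of $M$. By Lemma \ref{conc} applied to $\mathcal V_g$,
\[
\big|\E[Yh(Y)]-\tfrac12\sigma_g^2\,\E h'(Y)\big|\leq C\|h\|(\delta+L^{-1/2}).
\]
Taking $h(x)=\cos tx$ and $h(x)=\sin tx$ shows that $\E e^{itY}$ satisfies \eqref{ode} with $\sigma_g^2/2$ in place of $\sigma_g^2$. As before, it converges to $e^{-\sigma^2t^2/4}$.
\end{proof}

\section{Appendix}

It remains to prove the two propositions of Section 2.

\begin{proof}[Proof of Proposition \ref{loopprop}]
Wherever the points $z_j$ are distinct,
\[
\partial_jp=\frac i\alpha\,p\sum_{n\neq j}\frac{z_j+z_n}{z_j-z_n}.
\]
For fixed $N$ this is bounded by a multiple of $\sum_{n\neq j}|z_j-z_n|^{\beta-1}$, which is integrable because $\beta>0$. So the continuous periodic function $p$ is absolutely continuous in each $\theta_j$, and $\sum_j\int_{\T^N}\partial_j(z_j^kFp)=0$. After multiplication by $-i\alpha$ this reads
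\[
\E\Big[\Big(\alpha kT_k+\sum_{j\neq n}z_j^k\,\frac{z_j+z_n}{z_j-z_n}\Big)F\Big]=\alpha\,\E\Big[i\sum_jz_j^k\partial_jF\Big].
\]
By symmetry in $j$ and $n$, the double sum equals
\[
\frac12\sum_{j\neq n}(z_j+z_n)\frac{z_j^k-z_n^k}{z_j-z_n}
=\sum_{m=1}^k\sum_{j\neq n}z_j^mz_n^{k-m}
=Q_k+(N-k)T_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{fourth}]
Write $u=u(w)$, $u'=u'(w)$ and $\eta=1-|w|$. Consider the sum of Poisson kernels
\[
P=\sum_j\frac{1-|w|^2}{|1-wz_j|^2}=N+2\Re u .
\]
It is positive, and $\E P=N$ because each $\theta_j$ is uniform on $\T$. Take $F=u\bar u^2$ in \eqref{loop}, multiply by $w^k$ and sum over $k\geq1$. By \eqref{u},
\begin{equation}\label{loopu}
\E\big[(N+u)|u|^4\big]=(1-\alpha)\,\E[wu'F]+\alpha\,\E\Big[i\sum_j\frac{wz_j}{1-wz_j}\,\partial_jF\Big].
\end{equation}
On the left, $\Re(N+u)=(N+P)/2$. On the right, both $|wu'|$ and $\sum_j|\partial_ju|$ are at most $\sum_j|1-wz_j|^{-2}\leq P/\eta$. Also $|1-wz_j|\geq\eta$ and $|\partial_jF|\leq3|u|^2|\partial_ju|$. Put $v=\eta|u|$, take real parts in \eqref{loopu} and multiply by $2\eta^4$. Moving the term $\E[Pv^4]$ to the right, we get
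\[
N\,\E v^4\leq\E\Big[P\,\big(2|1-\alpha|v^3+6\alpha v^2-v^4\big)\Big].
\]
The polynomial in $v$ is bounded above by a constant $C$ that depends only on $\alpha$. Hence $N\,\E v^4\leq C\,\E P=CN$, which is the claim.
\end{proof}

\end{document}
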